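# BAYESIAN CONFIDENCE INTERVALS FOR THE SMOOTHING SPLINE WITH BIAS CONSTRAINED CROSS VALIDATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $y_i=g(t_i)+\varepsilon_i$, where the errors are independent and normal with unknown variance, $g\in W_2^m([0,1]^d)$, $2m>d$, and the design follows a positive continuous density. Wahba argued that the risk of the optimal smoothing spline is close to its average posterior variance. This fails for some $g\in W_2^m$. We recover the relation on the whole space, for the actual error and the estimated variance, by adding a computable bias constraint to generalized cross validation.

For equally spaced cubic splines, and for every $g\in W_2^2$, the resulting uninflated 95% intervals cover at least 95.1% of the $g(t_i)$ with probability tending to one. The ratio of mean square error to average posterior variance is asymptotically at most $15/16$. If $g$ is not linear, then with limiting probability at least a prescribed $1-\delta$ the ratio is asymptotically at least $27/32$, and the error is at most $5+o(1)$ times the smallest spline risk. The factor 5 cannot be lowered under this bound on the ratio, $\delta$ cannot be taken to be zero, and $W_2^2$ cannot be replaced by a Sobolev space of lower order. Corresponding results, with explicit constants, are proved for all orders and for thin plate splines.

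Key words: Smoothing splines, thin plate splines, constrained cross validation, average coverage

## 1. INTRODUCTION

Suppose that we observe

$$y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\quad t_i\in\Omega=[0,1]^d, \tag{1.1}$$

with independent $N(0,\sigma^2)$ errors and $\sigma>0$ unknown. About $g$ we assume only that it lies in the Sobolev space $W_2^m=W_2^m(\Omega)$, where $\gamma=d/(2m)<1$. Let $g_{n,\lambda}$ minimize

$$\frac1n\sum_{i=1}^n(y_i-u(t_i))^2+\lambda J(u),\qquad J(u)=\sum_{|a|=m}\frac{m!}{a!}\int_{\mathbb R^d}(\partial^au)^2 .$$

This is the natural smoothing spline if $d=1$ and the thin plate spline if $d\ge2$; see Wahba (1990). Write $A(\lambda)=(a_{ij}(\lambda))$ for the matrix taking $y$ to the fitted values, and

$$R(\lambda)=\frac1n\sum_{i=1}^n(g_{n,\lambda}(t_i)-g(t_i))^2 .$$

Wahba (1981, 1983) identified $\sigma^2A(\lambda)$ as a posterior covariance matrix and proposed the intervals

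$$g_{n,\lambda}(t_i)\pm1.96\,\hat\sigma(\lambda)\sqrt{a_{ii}(\lambda)},\qquad \hat\sigma^2(\lambda)=\frac{\|(I-A(\lambda))y\|^2}{n-\operatorname{Tr}A(\lambda)}. \tag{1.2}$$

She chose $\lambda$ to minimize the generalized cross validation (GCV) function of Craven and Wahba (1979),

$$V(\lambda)=\frac{n^{-1}\|(I-A(\lambda))y\|^2}{(1-n^{-1}\operatorname{Tr}A(\lambda))^2}.$$

To explain why about 95% of these intervals cover a fixed function, she stated the following for $d=1$, $t_i=i/n$ and every $g\in W_2^m$. If $\lambda^*$ minimizes $ER(\lambda)$, then

$$ER(\lambda^*)=\alpha\,\frac{\sigma^2}{n}\sum_{i=1}^na_{ii}(\lambda^*)(1+o(1)),\qquad \Big(1+\frac1{4m}\Big)\Big(1-\frac1{2m}\Big)\le\alpha\le1. \tag{1.3}$$

She also expected an extension to thin plate splines.

One step of her argument is labelled heuristic, and it cannot be completed: for some $g\in W_2^m$ the ratio in (1.3) is unbounded (Theorem 3). Our aim is to obtain the relation on all of $W_2^m$ nevertheless, with a value of $\lambda$ computed from the data, and to find what this costs. We study the realized ratio

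$$\alpha(\lambda)=\frac{R(\lambda)}{n^{-1}\hat\sigma^2(\lambda)\sum_ia_{ii}(\lambda)}$$

and the fraction $\Gamma(\lambda)$ of the intervals (1.2) that contain $g(t_i)$.

We proceed in four steps.

1. Estimate the squared bias, and minimize $V$ only over those $\lambda$ for which the estimate is at most $\kappa$ times the variance. Call the minimizer $\hat\lambda$.
2. Bound $\alpha(\hat\lambda)$ and $\Gamma(\hat\lambda)$ for every $g\in W_2^m$.
3. Compare $R(\hat\lambda)$ with $ER(\lambda^*)$.
4. Show that the constant in this comparison, its exceptional probability, and the order of the Sobolev space cannot be improved.

In the setting of (1.3), with $\kappa=1/(2m)$ and $g$ not a polynomial of degree less than $m$, the outcome is

$$\Big(1+\frac1{4m}\Big)\Big(1-\frac1{2m}\Big)-o_P(1)\le\alpha(\hat\lambda)\le1-\frac1{4m^2}+o_P(1), \tag{1.4}$$

$$R(\hat\lambda)\le(2m+1+o_P(1))\,ER(\lambda^*). \tag{1.5}$$

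The upper bound in (1.4) needs no qualification. If $g$ lies in $W_2^{2m}$ and satisfies the natural boundary conditions, the other two bounds hold outside an event of prescribed probability at most $\delta$. For all other $g$ no such event is needed. The factor $2m+1$ drops to 1 whenever the ratio in (1.3) is asymptotically at most $1-1/(4m^2)$. A companion estimate, under the same qualifications, makes the ratio tend to exactly 1. All results are asymptotic, and coverage always means coverage across the design points. We report no simulations.

Nychka (1988, 1990) analysed the average coverage of (1.2) and proved a version of (1.3) for the cross validated spline, under further smoothness and boundary conditions. Sniekers and van der Vaart (2015) obtain average coverage for functions with a "polished tail", after multiplying the intervals by a sufficiently large constant. Serra and Krivobokova (2017) treat inflated credible balls for splines under the same kind of condition. Cai, Low and Ma (2014) construct wavelet bands with average coverage and rate optimal width over Lipschitz classes.

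The closest earlier work is Szabó, van der Vaart and van Zanten (2015), which builds on Robins and van der Vaart (2006). In white noise of known level, they tune a prior by balancing a truncated estimate of the squared bias against the posterior variance. We take this idea from them, as well as the observation that gaps in the spectrum of $g$ can defeat the usual tuning rules. They obtain rate adaptive credible balls, with an inflation factor that depends on a bound for the Sobolev norm and exceeds 900 at smoothness 2. Here there is no inflation, neither the norm nor $\sigma$ is known, and the error is compared with the best spline risk for the individual $g$, with the best constant.

Bull and Nickl (2013) show, for densities, that $L^2$ confidence sets valid at each function of smoothness $m$ can adapt to smoothness below $2m$ but not above it. The spline adapts exactly up to $2m$. Theorems 1 and 4 describe what is possible for intervals at this endpoint.

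## 2. THE CONSTRAINED GCV ESTIMATE

We assume throughout that the $t_i$, which may depend on $n$, are distinct, and that for some continuous positive probability density $f$ on $\Omega$,

$$\frac{\#\{i:t_i\in Q\}}{n\int_Qf}\to1\quad\text{uniformly over cubes }Q\subset\Omega\text{ of volume at least }n^{-2/3}. \tag{2.1}$$

Cubes have sides parallel to the axes. Regular grids satisfy (2.1) with $f=1$. Independent samples from $f$ satisfy it almost surely, by Bernstein's inequality, and we then condition on the design. We always take $n$ sufficiently large. Let $\pi_{m-1}$ denote the polynomials of degree less than $m$, and put $J_0(g)=\inf\{J(u):u=g\text{ on }\Omega\}$, which is finite on $W_2^m$.

Define the symmetric matrix $\mathcal P$ by $x'\mathcal Px=n\min\{J(u):u(t_i)=x_i\text{ for all }i\}$, so that $A(\lambda)=(I+\lambda\mathcal P)^{-1}$. Fix an orthonormal eigenbasis of $\mathcal P$ with eigenvalues $\mu_1\le\dots\le\mu_n$. In this basis $y$ has coordinates $z_\nu=\theta_\nu+\sigma\xi_\nu$, where the $\xi_\nu$ are independent $N(0,1)$. Put $a_\nu=a_\nu(\lambda)=(1+\lambda\mu_\nu)^{-1}$ and

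$$T(\lambda)=\sum a_\nu,\qquad D(\lambda)=\sum a_\nu^2,\qquad B(\lambda)=\sum(1-a_\nu)^2\theta_\nu^2,$$

$$r(\lambda)=nER(\lambda)=B(\lambda)+\sigma^2D(\lambda),\qquad \beta(\lambda)=\frac{B(\lambda)}{\sigma^2D(\lambda)} .$$

For $x\ge1$,

$$B(\lambda)\le B(x\lambda)\le x^2B(\lambda),\qquad x^{-2}D(\lambda)\le D(x\lambda)\le D(\lambda). \tag{2.2}$$

In particular $\beta$, the ratio of squared bias to variance, is nondecreasing. Let $\lambda^*$ be any minimizer of $r$ on $[0,\infty]$. Set

$$\rho_n=n^{-2m/(4m+d)},\qquad K=\lfloor\rho_n^{-2\gamma}\rfloor .$$

Then $K=o(n^{2/3})$ and $\sqrt K\sim n\rho_n^2\sim nK^{-1/\gamma}$. Given a sequence $\ell_n\to\infty$ with $\ell_n\le\sqrt n$, we search over

$$\Lambda_n=\{\lambda:\ell_n\le\lambda^{-\gamma}\le\sqrt n\}=[\lambda_-,\lambda_+].$$

Fix $\kappa>0$ and $0<\delta<1$. Let $\tilde\sigma^2=(n-K)^{-1}\sum_{\nu>K}z_\nu^2$, and define

$$\hat B(\lambda)=\max_{0\le k\le K}\Big\{\sum_{\nu\le k}(1-a_\nu)^2(z_\nu^2-\tilde\sigma^2)-4\delta^{-1/2}\tilde\sigma^2(kK)^{1/4}\Big\}, \tag{2.3}$$

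$$\hat\Lambda=\{\lambda\in\Lambda_n:\hat B(\lambda)\le\kappa\tilde\sigma^2D(\lambda)\}\cup\{\lambda_-\}.$$

Let $\hat\lambda$ be the smallest minimizer of $V$ on the compact set $\hat\Lambda$, and let $\bar\lambda=\max\hat\Lambda$.

For the smoothest functions, the noise in a sum of $K$ terms is as large as the bias being estimated. The maximum over $k$ in (2.3) makes underestimation negligible even then.

To state the coverage bounds, let $Z\sim N(0,1)$, $\chi=1.96/\sqrt{1-\gamma}$, and

$$\Psi(x)=P(|Z+x|>\chi),\qquad p_0=\Psi(0),\qquad p_1=\sup_{x\neq0}\frac{\Psi(x)-p_0}{x^2}.$$

Finally, put $F=\int_\Omega f^\gamma$ and $\omega=F\max f^{1-\gamma}$. For a uniform design, $\omega=1$.

**Theorem 1.** *Assume (1.1) and (2.1), take $\ell_n=\log n$, and fix $g\in W_2^m$.*

*(a) Uniformly over $\lambda\in\hat\Lambda$, and so at $\hat\lambda$ and $\bar\lambda$,*

$$\alpha(\lambda)\le(1-\gamma)(1+\kappa)+o_P(1), \tag{2.4}$$

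$$1-p_0-p_1\omega\kappa-o_P(1)\le\Gamma(\lambda)\le1-p_0+o_P(1). \tag{2.5}$$

*If $g\notin\pi_{m-1}$, there are events $E_n$ with $P(E_n)\ge1-\delta$ on which (b) and (c) hold.*

*(b) The estimate $\hat\lambda$ satisfies*

$$\alpha(\hat\lambda)\ge(1-\gamma)\big(1+\min\{\kappa,\gamma/2\}\big)-o_P(1), \tag{2.6}$$

$$R(\hat\lambda)\le(1+o_P(1))\min\{ER(\lambda):\beta(\lambda)\le\kappa\}. \tag{2.7}$$

*The last minimum is at most*

$$\max\{ER(\lambda^*),\,(1+1/\kappa)B(\lambda^*)/n\}\le(1+1/\kappa)ER(\lambda^*). \tag{2.8}$$

*(c) The estimate $\bar\lambda$ satisfies*

$$\alpha(\bar\lambda)=(1-\gamma)(1+\kappa)+o_P(1),\qquad R(\bar\lambda)\le\big(1+\max\{\kappa,1/\kappa\}+o_P(1)\big)ER(\lambda^*).$$

*(d) If $ER(\lambda^*)/\rho_n^2\to\infty$, then $E_n$ may be taken to be the whole sample space. For $d=1$ this condition holds unless $g\in W_2^{2m}$ and $g^{(j)}(0)=g^{(j)}(1)=0$ for $m\le j<2m$.*

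A larger $\ell_n$ gives uniformity in $g$, still without a known bound on its norm.

**Theorem 2.** *Assume (1.1) and (2.1), and let $\ell_n/\sqrt K\to\infty$. For every $\bar J<\infty$, (2.4), (2.5) and*

$$R(\hat\lambda)\le(1+1/\kappa+o_P(1))\{ER(\lambda^*)+C\ell_n/n\}$$

*hold uniformly over $\{g:J_0(g)\le\bar J\}$. The constant $C$ does not depend on $g$ or $\bar J$.*

The proofs are given in Section 4. Taking $d=1$ and $\kappa=\gamma$ gives (1.4) and (1.5). Taking $\kappa=\gamma/(1-\gamma)$ makes the limit in (c) equal to 1. By (2.8), the constraint costs nothing asymptotically on $E_n$ when $\limsup\beta(\lambda^*)\le\kappa$.

We next evaluate (2.5). Let $\varphi$ be the standard normal density, suppose $\chi>2$, and let $x_0<1$ solve $x+1/x=\chi$. Then $p_1$ is at most the supremum over $x>0$ of

$$\frac{\Psi'(x)}{2x}=\frac{\varphi(\chi-x)-\varphi(\chi+x)}{2x}=\varphi(\chi)e^{-x^2/2}\,\frac{\sinh\chi x}{x}.$$

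For $x\le x_0$ this is at most $\varphi(\chi)\sinh(\chi x_0)/x_0$. For $x\ge x_0$ it is at most $\varphi(\chi-x)/(2x)$, whose maximum on that range is $x_0\varphi(x_0)/2$, attained at $1/x_0$. With $\omega=1$ and $\kappa=\gamma$ we obtain Table 1. On a nonuniform design, the choice $\kappa=\gamma/\omega$ gives the same coverage bounds.

Table 1

| Spline | $x_0$ | $p_0$ | $p_1$ | Coverage | Range of $\alpha(\hat\lambda)$ | $1+1/\kappa$ |
|---|---|---|---|---|---|---|
| Cubic, $d=1$, $m=2$ | .602 | $<.0237$ | $<.101$ | $>.951$ | $[27/32,\,15/16]$ | 5 |
| Thin plate, $d=m=2$ | .426 | $<.0056$ | $<.078$ | $>.955$ | $[5/8,\,3/4]$ | 3 |

The population equation $r(\lambda)=\sigma^2T(\lambda)$ is the expected form of the equivalent degrees of freedom rule discussed by Hall and Titterington (1987). Comparing a balanced parameter with the risk minimizer is also a known device; see Blanchard, Hoffmann and Reiß (2018). Bounding average noncoverage through the second moment of the standardized bias is due to Armstrong, Kolesár and Plagborg-Møller (2022).

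## 3. THE POSTERIOR VARIANCES AND THE BIAS OF $g_{n,\lambda}$

The letters $c,C$ denote positive constants, and $c_g,C_g$ may depend on $g$. Write $\|u\|_n^2=n^{-1}\sum u(t_i)^2$, and let $J_Q$ be $J$ with the integrals restricted to $Q$.

We use two standard facts (Bramble and Hilbert (1970), Adams (1975)). First, if $Q$ is a cube of side $h$ and $u\in W_2^m(Q)$, there is a $p\in\pi_{m-1}$ with

$$\sup_Q|u-p|^2\le Ch^{2m-d}J_Q(u). \tag{3.1}$$

Second, suppose that $J(u_n)$ is bounded and that the $u_n$ are uniformly bounded on one fixed cube. Then a subsequence converges locally uniformly to some $u$, and its $m$th derivatives converge weakly in $L^2$. In particular $J(u)\le\liminf J(u_n)$ along the subsequence. We refer to this as *compactness*.

Call a sequence $\lambda=\lambda_n$ *regular* if $\lambda\to0$ and $n^{2/3}\lambda^\gamma\to\infty$. Any sequence drawn from $\Lambda_n$ is regular, as is any fixed multiple of one. Hence limits proved for all regular sequences hold uniformly on $\Lambda_n$.

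**Lemma 1.** *(i) For cubes $Q\subset\Omega$ of side $h$ with $n^{2/3}h^d\to\infty$,*

$$\sup_Qu^2\le Ch^{-d}\Big\{\frac1n\sum_{t_i\in Q}u(t_i)^2+h^{2m}J_Q(u)\Big\}. \tag{3.2}$$

*(ii) Let $\lambda$ be regular, and put $k_0=(2\pi)^{-d}\int_{\mathbb R^d}(1+|x|^{2m})^{-1}dx$. Uniformly for $t_i$ in compact subsets of the interior of $\Omega$,*

$$n\lambda^\gamma a_{ii}(\lambda)=k_0f(t_i)^{\gamma-1}+o(1),\qquad (A^2(\lambda))_{ii}/a_{ii}(\lambda)=1-\gamma+o(1). \tag{3.3}$$

*Moreover,*

$$T(\lambda)\sim k_0F\lambda^{-\gamma},\qquad D(\lambda)\sim(1-\gamma)T(\lambda). \tag{3.4}$$

For cubic splines, the first formula in (3.3) goes back to Silverman (1984).

*Proof.* (i) Divide $Q$ into a fixed, sufficiently large number of equal subcubes. By equivalence of norms on $\pi_{m-1}$, every $p\in\pi_{m-1}$ satisfies $|p|\ge\frac12\sup_Q|p|$ throughout one of them. By (2.1), that subcube contains at least $cnh^d$ design points. Take $p$ from (3.1) and average $p^2\le2u^2+2(u-p)^2$ over those points. This bounds $\sup_Qp^2$, and (3.1) then gives (3.2).

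(ii) Since $A=(I+\lambda\mathcal P)^{-1}$, we have $a_{ii}=\max_xx_i^2/x'(I+\lambda\mathcal P)x$. Put $h=\lambda^{1/(2m)}$ and substitute $u(t)=U((t-t_i)/h)$. Then

$$n\lambda^\gamma a_{ii}=\sup_U\frac{U(0)^2}{\int U^2d\Pi_n+J(U)}, \tag{3.5}$$

where $\Pi_n$ puts mass $(nh^d)^{-1}$ at each point $(t_j-t_i)/h$. By (3.2), this quantity is bounded uniformly in $i$.

Suppose that $t_i$ tends to an interior point $t$. By (2.1), $\Pi_n$ converges vaguely to $f(t)$ times Lebesgue measure. We claim that (3.5) tends to

$$\sup_{U\in W_2^m(\mathbb R^d)}\frac{U(0)^2}{f(t)\int U^2+J(U)}=(2\pi)^{-d}\int\frac{dx}{f(t)+|x|^{2m}}=k_0f(t)^{\gamma-1}.$$

The first equality follows from Fourier inversion and the Cauchy–Schwarz inequality. Smooth compactly supported $U$ are dense, and using them in (3.5) gives the lower bound.

For the upper bound, take near maximizers $U_n$ with denominator 1. By (3.2) they are bounded on a unit cube about 0, so compactness gives a limit $U$ along a subsequence. For continuous compactly supported $\zeta$ with $0\le\zeta\le1$, we have $\int\zeta U_n^2d\Pi_n\to f(t)\int\zeta U^2$. Hence $f(t)\int U^2+J(U)\le1$, while $U_n(0)\to U(0)$. This proves the claim.

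The functions $x\mapsto n\lambda^\gamma x\,a_{ii}(x\lambda)$ are concave on $(0,\infty)$, being nonnegative combinations of the functions $x/(1+x\lambda\mu_\nu)$. By the claim they converge to $k_0f(t)^{\gamma-1}x^{1-\gamma}$. Their derivatives at $x=1$, which equal $n\lambda^\gamma(A^2)_{ii}$, therefore converge to $(1-\gamma)k_0f(t)^{\gamma-1}$. Passing to subsequences gives the uniformity in (3.3).

Finally, average over $i$. The design converges weakly to $f$, and $(A^2)_{ii}\le a_{ii}\le C/(n\lambda^\gamma)$ controls the points near the boundary. This gives (3.4). ∎

Let $\mathcal D$ be the space of $C^\infty$ functions on $\mathbb R^d$ that vanish outside $\Omega$.

**Lemma 2.** *Let $g\in W_2^m$.*

*(i) $B(\lambda)\le n\lambda J_0(g)$. If $g$ is fixed and $\lambda\to0$, then $B(\lambda)=o(n\lambda)$.*

*(ii) $\sum_{\nu>K}\theta_\nu^2\le CJ_0(g)\sqrt K$. If $g$ and $\eta>0$ are fixed, then $\sum_{\nu>\eta K}\theta_\nu^2=o(\sqrt K)$.*

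*(iii) If $g\notin\pi_{m-1}$, then $B(\lambda)\ge c_gn\lambda^2$ for $\lambda\le1$, and $\min_{\Lambda_n}r\ge c_g\sqrt K$.*

*(iv) If $g\in\mathcal D$, then $B(\lambda)\le C_gn\lambda^2$ for regular $\lambda$, and $r(\rho_n)\le C_g\sqrt K$.*

*Proof.* Let $g_\lambda$ be the spline fitted to the exact values $g(t_i)$, so that $B(\lambda)=n\|g-g_\lambda\|_n^2$. Its minimizing property and its Euler equation give

$$\|g-g_\lambda\|_n^2+\lambda J(g_\lambda)\le\lambda J_0(g),\qquad \lambda J(g_\lambda,v)=\langle g-g_\lambda,v\rangle_n\quad\text{if }J(v)<\infty. \tag{3.6}$$

(i) The first bound is immediate. By (3.2) with $Q=\Omega$, compactness applies to $g_\lambda$. As $\lambda\to0$, any limit $u$ has $\int_\Omega(u-g)^2f=0$, and so extends $g$. Thus $\liminf J(g_\lambda)\ge J_0(g)$, and $B(\lambda)/(n\lambda)\le J_0(g)-J(g_\lambda)\to0$.

(ii) Choose $\lambda^{-\gamma}=c\eta K$, with $c$ small enough that $T(\lambda)\le\eta K/2$ by (3.4). For $\nu>\eta K$ we have $a_\nu\le T/\nu\le\frac12$. The sum is therefore at most $4B(\lambda)$. Since $n\lambda\asymp\sqrt K$, both assertions follow from (i).

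(iii) The null space of $\mathcal P$ consists of the sampled polynomials. By (3.1) on $\Omega$, the positive $\mu_\nu$ are bounded away from zero. Hence

$$B(\lambda)\ge cn\lambda^2\min_{p\in\pi_{m-1}}\|g-p\|_n^2,$$

and the minimum has a positive limit. On $\Lambda_n$ it follows that $r(\lambda)\ge c_g(n\lambda^2+\lambda^{-\gamma})\ge c_g\sqrt K$.

(iv) Put $v=g-g_\lambda$, with $g$ extended by zero. Cover $\Omega$ by cubes of side $\lambda^{1/(2m)}$ that lie in $\Omega$ and have bounded overlap. Then (3.2) gives $\int_\Omega v^2\le C\{\|v\|_n^2+\lambda J(v)\}$. By (3.6) and integration by parts,

$$\|v\|_n^2+\lambda J(v)=\lambda J(g,v)=\lambda\int_\Omega v\,(-\Delta)^mg\le C_g\lambda\{\|v\|_n^2+\lambda J(v)\}^{1/2}.$$

Thus $\|v\|_n^2\le C_g\lambda^2$. For the last assertion, take $\lambda=\rho_n$ and use (3.4). ∎

## 4. ON THE RELATION BETWEEN $R(\hat\lambda)$ AND $\frac{\hat\sigma^2}{n}\sum_ia_{ii}(\hat\lambda)$

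In this section $g$ may depend on $n$, with $J_0(g)$ bounded, unless it is said to be fixed. All $o_P$ terms are uniform in $\lambda\in\Lambda_n$. "With high probability" means outside an event whose probability tends to zero.

Theorems 1 and 2 rest on three more lemmas. The first is a uniform expansion of the kind used by Li (1986).

**Lemma 3.** *Let $P_0,P_1$ be polynomials with $P_0(0)=P_1(1)=0$. Then*

$$\max_k\Big|\sum_{\nu\le k}P_0(a_\nu)(\xi_\nu^2-1)\Big|+\max_k\Big|\sum_{\nu\le k}P_1(a_\nu)\theta_\nu\xi_\nu\Big|=o_P(r(\lambda)). \tag{4.1}$$

*Consequently $\hat\sigma^2(\lambda)=\sigma^2+o_P(1)$, and*

$$nR(\lambda)=r(\lambda)(1+o_P(1)),\qquad nV(\lambda)-\|\varepsilon\|^2=r(\lambda)(1+o_P(1)), \tag{4.2}$$

$$\alpha(\lambda)=(1-\gamma)(1+\beta(\lambda))(1+o_P(1)). \tag{4.3}$$

*Proof.* Let $X_k(\lambda)$ be either partial sum. On $[0,1]$ we have $|P_0(a)|\le Ca$ and $|P_1(a)|\le C(1-a)$. Doob's inequality therefore gives $E\max_kX_k(\lambda)^2\le Cr(\lambda)$. Since $\lambda a_\nu'=-a_\nu(1-a_\nu)$, the same bound holds for $\lambda X_k'(\lambda)$. Integrating the derivative and using (2.2),

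$$E\sup_{1\le x\le2}\max_k\frac{X_k(x\lambda)^2}{r(x\lambda)^2}\le\frac C{r(\lambda)}\le C\lambda^\gamma .$$

The sum of these bounds over the points $2^j\lambda_-\in\Lambda_n$ is $O(1/\ell_n)$. This proves (4.1).

Expanding squares and applying (4.1) gives the first part of (4.2), and also

$$\|(I-A)y\|^2=\|\varepsilon\|^2+r-2\sigma^2T+o_P(r).$$

Since $r\le n\lambda_+J_0(g)+C\sqrt n=o(n)$ and $T=o(n)$, the assertion about $\hat\sigma^2$ follows. Furthermore,

$$(1-T/n)^2(nV-\|\varepsilon\|^2)=r+o_P(r)+2T\Big(\frac{\|\varepsilon\|^2}n-\sigma^2\Big)-\frac{T^2\|\varepsilon\|^2}{n^2}.$$

The last two terms are $o_P(r)$, because $T\le Cr$ and $T=o(n)$. This proves (4.2), and (4.3) follows from (3.4). ∎

**Lemma 4.** *Fix $b>0$. Uniformly over $\lambda\in\Lambda_n$ with $\beta(\lambda)\le b$,*

$$p_0-o_P(1)\le1-\Gamma(\lambda)\le p_0+p_1\omega b+o_P(1).$$

*Proof.* Put $w_i^2=Ff(t_i)^{1-\gamma}\le\omega$ and

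$$Z_i(\lambda)=\frac{w_i\,(g_{n,\lambda}(t_i)-g(t_i))}{\sigma\sqrt{D(\lambda)/n}} .$$

These variables are normal, and their means $x_i$ satisfy $n^{-1}\sum x_i^2\le\omega b$. Discard the $o(n)$ points in a boundary strip that shrinks sufficiently slowly. By Lemmas 1 and 3, uniformly at the remaining points, $\operatorname{Var}Z_i\to1$, and the $i$th interval misses exactly when $|Z_i|$ exceeds a threshold equal to $\chi+o_P(1)$.

Let $\phi$ be bounded and Lipschitz, and put $G(\lambda)=n^{-1}\sum\phi(Z_i(\lambda))$. Since $\|A\|\le1$, $G(\lambda)$ is a function of $\xi$ with Lipschitz constant at most $CD(\lambda)^{-1/2}$. By the Gaussian Poincaré inequality, its variance is at most $C/D(\lambda)$. Fix $0<\eta<1$ and consider the grid $\lambda_j=(1+\eta)^j\lambda_-$ in $\Lambda_n$. The variances sum to $O(1/\ell_n)$, so $\max_j|G(\lambda_j)-EG(\lambda_j)|=o_P(1)$.

For $\lambda_j\le\lambda\le(1+\eta)\lambda_j$ we have

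$$0\le a_\nu(\lambda_j)-a_\nu(\lambda)\le\eta\,a_\nu(\lambda_j)(1-a_\nu(\lambda_j)).$$

Together with (2.2) and $\beta(\lambda_j)\le\beta(\lambda)\le b$, this gives

$$|G(\lambda)-G(\lambda_j)|\le C\eta\Big(1+\frac{\|A(\lambda_j)\varepsilon\|}{\sqrt{D(\lambda_j)}}\Big).$$

The last ratio has mean at most $\sigma$. It equals $\sigma+o_P(1)$ uniformly in $j$, by (4.2) with $g=0$. Letting $\eta\to0$, we conclude that, uniformly in $\lambda$,

$$G(\lambda)=EG(\lambda)+o_P(1)=\frac1n\sum_iE\phi(Z+x_i)+o_P(1).$$

Now bracket the indicators of missing between two Lipschitz functions that agree with $1\{|x|>\chi\}$ outside small neighbourhoods of $\pm\chi$. The normal density is bounded, so shrinking the neighbourhoods gives

$$1-\Gamma(\lambda)=\frac1n\sum_i\Psi(x_i)+o_P(1).$$

It remains to use $p_0\le\Psi(x)\le p_0+p_1x^2$. ∎

**Lemma 5.** *(i) Fix $g\notin\pi_{m-1}$. Then $\hat B\ge B-o_P(r)$. Also $\hat B\le B+o_P(r)$ on events $E_n$ with $P(E_n)\ge1-\delta$.*

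*(ii) If $\min_{\Lambda_n}r/\sqrt K\to\infty$, then $\hat B=B+o_P(r)$.*

*Proof.* Put $S_k=\sum_{\nu\le k}(\xi_\nu^2-1)$ and $M_n=\max_{1\le k\le K}|S_k|/(kK)^{1/4}$. The inequality of Hájek and Rényi (1955) states that, for sums of independent centered variables with variances $v_k$ and for nonincreasing weights $c_k>0$,

$$P\big(\max_kc_k|S_k|>x\big)\le x^{-2}\sum_kc_k^2v_k .$$

Here it gives $P(M_n>x)\le4/x^2$. Thus $M_n=O_P(1)$, and $E_n=\{M_n\le2\delta^{-1/2}\}$ has probability at least $1-\delta$.

The weights $(1-a_\nu)^2$ are nondecreasing in $\nu$ and lie in $[0,1]$. Summation by parts gives, for all $\lambda$ and all $k\le K$,

$$\Big|\sum_{\nu\le k}(1-a_\nu)^2(\xi_\nu^2-1)\Big|\le2M_n(kK)^{1/4}.$$

By Lemma 2(ii), $\tilde\sigma^2-\sigma^2=O_P(n^{-1/2})$. Replacing $\tilde\sigma^2$ by $\sigma^2$ therefore changes (2.3) by $o_P(\sqrt K)$. This is $o_P(r)$, by Lemma 2(iii) in case (i) and by hypothesis in case (ii). The terms linear in $\xi$ are $o_P(r)$ by (4.1). Consequently

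$$\hat B\le B+\sigma^2(2M_n-4\delta^{-1/2})_+\sqrt K+o_P(r), \tag{4.4}$$

and, for every $k\le K$,

$$\hat B\ge B-\sum_{\nu>k}\theta_\nu^2-\sigma^2(2M_n+4\delta^{-1/2})(kK)^{1/4}-o_P(r). \tag{4.5}$$

For (ii), take $k=K$. By Lemma 2(ii), all the extra terms are $O_P(\sqrt K)=o_P(r)$.

For (i), the middle term of (4.4) vanishes on $E_n$. In (4.5) take $k=\lceil\eta K\rceil$, with $0<\eta<1$ fixed. Lemma 2(ii) and (iii) give

$$(B-\hat B)/r\le C_g(M_n+1)\eta^{1/4}+o_P(1).$$

Since $M_n=O_P(1)$ and $\eta$ is arbitrary, the lower bound follows. ∎

*Proof of Theorem 1.* (a) By Lemma 2(i), $\beta(\lambda_-)\le CJ_0(g)n^{1/2-1/(2\gamma)}\to0$. If $g\notin\pi_{m-1}$, Lemma 5 shows that every other point of $\hat\Lambda$ satisfies $\beta-o_P(1)(1+\beta)\le\kappa\tilde\sigma^2/\sigma^2$. Hence

$$\sup_{\hat\Lambda}\beta\le\kappa+o_P(1). \tag{4.6}$$

This also holds for $g\in\pi_{m-1}$, where $\beta\equiv0$. Now (4.3) gives (2.4), and Lemma 4 with $b\downarrow\kappa$ gives (2.5).

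(b) From here on let $g\notin\pi_{m-1}$, and work on $E_n$. By the upper bound in Lemma 5, for each fixed $b<\kappa$,

$$\{\lambda\in\Lambda_n:\beta(\lambda)\le b\}\subset\hat\Lambda\quad\text{with high probability}. \tag{4.7}$$

Let $\lambda^\circ$ minimize $r$ over $\{\lambda\in\Lambda_n:\beta(\lambda)\le\kappa\}$. Fix $0<x<1$ and put $\lambda'=\max(x\lambda^\circ,\lambda_-)$. Either $\lambda'=\lambda_-$, or $\beta(\lambda')\le x^\gamma\kappa(1+o(1))$ by (3.4). So $\lambda'\in\hat\Lambda$ with high probability. By (2.2), $r(\lambda')\le x^{-2}r(\lambda^\circ)$. Using $V(\hat\lambda)\le V(\lambda')$ in (4.2), and then letting $x\uparrow1$, we get

$$nR(\hat\lambda)\le(1+o_P(1))\,r(\lambda^\circ). \tag{4.8}$$

If $\lambda\in\Lambda_n$ has $\beta(\lambda)>\kappa$, some smaller point of $\Lambda_n$ has $\beta=\kappa$. At that point $r=(1+1/\kappa)B$. Since $B$ is nondecreasing,

$$r(\lambda^\circ)\le\max\{r(\lambda),(1+1/\kappa)B(\lambda)\}\quad\text{for all }\lambda\in\Lambda_n. \tag{4.9}$$

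We next remove the restriction to $\Lambda_n$. For $\lambda\le\lambda_-$ we have $D(\lambda)\ge c\sqrt n$. For $\lambda\ge\lambda_+$, Lemma 2(iii) gives $B(\lambda)\ge c_gn(\log n)^{-2/\gamma}$. On the other hand, at $\lambda=n^{-1/(1+\gamma)}$, Lemma 2(i) gives $\beta\to0$ and $r=o(\sqrt n)$. Hence $\lambda^*\in\Lambda_n$, and $\lambda^\circ$ minimizes $r$ over all $\lambda$ with $\beta(\lambda)\le\kappa$. Thus (4.8) and (4.9) prove (2.7) and (2.8).

To prove (2.6), fix $0<b<\min\{\kappa,\gamma/2\}$. Choose $x>1$ so close to 1 that

$$x^{2+\gamma}b<\kappa,\qquad q:=\frac{x^2b+x^{-\gamma}}{1+b}<1 .$$

This is possible because the numerator of $q$ has derivative $2b-\gamma<0$ at $x=1$. Suppose that $\beta(\hat\lambda)\le b$. Lemma 2(iii) then gives $D(\hat\lambda)\ge c_g\sqrt K$, so that $x\hat\lambda\in\Lambda_n$. By (2.2) and (3.4),

$$\beta(x\hat\lambda)\le x^{2+\gamma}b+o(1),\qquad r(x\hat\lambda)\le(q+o(1))\,r(\hat\lambda).$$

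With high probability, (4.7) puts $x\hat\lambda$ in $\hat\Lambda$ and (4.2) gives $V(x\hat\lambda)<V(\hat\lambda)$, which is impossible. So $\beta(\hat\lambda)>b$ with high probability, and (4.3) gives (2.6).

(c) We have $\beta(\lambda_-)\to0$ and $\beta(\lambda_+)\to\infty$. So $\beta$ takes each fixed value $b\in(0,\kappa)$ on $\Lambda_n$. By (4.6), (4.7) and monotonicity, $\beta(\bar\lambda)=\kappa+o_P(1)$. By (2.2), $r(\lambda^*)\ge\min\{B(\bar\lambda),\sigma^2D(\bar\lambda)\}$. Both assertions now follow from (4.2) and (4.3).

(d) For the first assertion, use Lemma 5(ii) in place of Lemma 5(i). For the second, let $d=1$, $g\notin\pi_{m-1}$, and suppose that $r(\lambda^*)\le C\sqrt K$ along a subsequence. By (3.4), $\lambda^*\ge c\rho_n$, and so $\|g-g_{\lambda^*}\|_n\le C\lambda^*$. Then (3.6) gives $|J(g_{\lambda^*},v)|\le C\|v\|_n$.

The $m$th derivative of $g_{\lambda^*}$ vanishes outside $[0,1]$. By the proof of Lemma 2(i), it converges weakly to $g^{(m)}$ on $[0,1]$. Therefore

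$$\Big|\int_0^1g^{(m)}v^{(m)}\Big|\le C\|v\|_{L^2[0,1]}\quad\text{for all smooth }v .$$

Taking $v$ supported in $(0,1)$ shows that $g\in W_2^{2m}$. For general $v$, integration by parts then shows that the boundary terms must vanish. These are the stated boundary conditions. ∎

*Proof of Theorem 2.* It suffices to consider an arbitrary sequence $g=g_n$ with $J_0(g)\le\bar J$. On $\Lambda_n$ we have $r\ge c\ell_n$, so Lemma 5(ii) applies. The proofs of (4.6)–(4.9) are unchanged, with $E_n$ the whole sample space. They give (2.4), (2.5) and

$$nR(\hat\lambda)\le(1+1/\kappa+o_P(1))\min_{\Lambda_n}r .$$

Since $r(n^{-1/(1+\gamma)})=o(\sqrt n)$, we have $\lambda^*\ge\lambda_-$. If $\lambda^*>\lambda_+$, then $r(\lambda_+)\le B(\lambda^*)+C\ell_n$. In either case $\min_{\Lambda_n}r\le r(\lambda^*)+C\ell_n$. ∎

## 5. ON THE SHARPNESS OF THEOREM 1

We keep (1.1) and (2.1), and take $\ell_n=\log n$. The first result shows that the factor $1+1/\kappa$ cannot be lowered, even with knowledge of $g$.

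**Theorem 3.** *There are $g\in W_2^m\setminus\pi_{m-1}$ and sample sizes $n_j\to\infty$ along which the following hold.*

*(a) $\beta(\lambda^*)\to\infty$, and hence $r(\lambda^*)/(\sigma^2T(\lambda^*))\to\infty$.*

*(b) For each $\kappa>0$, any $\tilde\lambda\in\Lambda_n$ that satisfies (2.4) has*

$$R(\tilde\lambda)\ge(1+1/\kappa-o_P(1))\,ER(\lambda^*).$$

*Here $\tilde\lambda$ may depend on both the data and $g$.*

The second result applies to intervals of any kind.

**Theorem 4.** *Let $I_1,\dots,I_n$ be closed intervals computed from the data. Let $W_n$ be their mean length, and let $\Gamma_n$ be the fraction of indices with $g(t_i)\in I_i$. Let $0<p\le1$, and suppose that for each $g\in\mathcal D\setminus\{0\}$ there is an $L<\infty$ with*

$$\limsup_nP_g(W_n\le L\rho_n)\ge p. \tag{5.1}$$

*Assume either (a) $s=m$ and $p=1$, or (b) $d/2<s<m$. Then there are $g\in W_2^s\setminus\pi_{m-1}$ and $n_j\to\infty$ such that*

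$$P_g(\Gamma_{n_j}<1/j)>p-1/j .$$

Part (b) is the counterpart for intervals of Theorem 4 of Bull and Nickl (2013). It shows that intervals with the oracle order of length on $\mathcal D$ cannot keep a positive fraction of coverage, with probability tending to one, on any Sobolev space of order below $m$.

Part (a) shows that $\delta$ cannot be removed from Theorem 1. Indeed, suppose that a data based $\tilde\lambda\in\Lambda_n$ has $\alpha(\tilde\lambda)\le C_1$ with high probability for every $g\in W_2^m\setminus\pi_{m-1}$. By Chebyshev's inequality, the intervals

$$g_{n,\tilde\lambda}(t_i)\pm\{2C_1\hat\sigma^2(\tilde\lambda)T(\tilde\lambda)/n\}^{1/2}$$

then have $\Gamma_n\ge\frac12$ with high probability. Now let $g\in\mathcal D\setminus\{0\}$.

- If $R(\tilde\lambda)\le C_gER(\lambda^*)$ with high probability, then (4.2) and Lemma 2(iv) give $T(\tilde\lambda)\le C_g\sqrt K$.
- If $\tilde\lambda$ satisfies (2.6) with no exceptional event, then $\beta(\tilde\lambda)$ is bounded away from zero. Lemma 2(iv) gives $\tilde\lambda\ge c_g\rho_n$, and again $T(\tilde\lambda)\le C_g\sqrt K$.

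If either property held for all such $g$, these intervals would satisfy (5.1) with $p=1$, contradicting part (a).

Both theorems are proved with Baire's theorem and a random perturbation of the kind used in nonparametric testing (Ingster and Suslina (2003)). Let $X^s$ be the closure of $\mathcal D$ in $W_2^s$. It is a Banach space, and point evaluations on it are continuous when $s>d/2$.

Choose $\psi\in\mathcal D$ positive in the interior of $\Omega$. Given $\tau,\eta>0$, divide $\Omega$ into $N^d\sim\eta^dK$ equal cubes, where $N=\lceil\eta\rho_n^{-1/m}\rceil$. Let $\psi_l$ be the copy of $\psi$, of the same height, on the $l$th cube. Define

$$u=\tau\rho_n\sum_l\zeta_l\psi_l,\qquad q_l=\frac{\tau^2\rho_n^2}{\sigma^2}\sum_i\psi_l(t_i)^2,$$

where the $\zeta_l$ are independent $N(0,1)$. By (2.1) and scaling, for large $n$,

$$q_l\asymp\tau^2\eta^{-d}K^{-1/2},\qquad E\|u\|_{W_2^m}^2\le C\tau^2\eta^{2m}, \tag{5.2}$$

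with constants independent of $\tau$ and $\eta$. Also $E\|u\|_{L^2}^2\to0$. By interpolation, $\|u\|_{W_2^s}\to0$ in probability for every $s<m$.

*Proof of Theorem 3.* For $j\ge2$, let $U_j$ consist of those $g\in X^m$ for which some $n\ge j$ and some $\lambda'>0$ satisfy

$$B(\lambda')>(1-1/j)\,r(\lambda^*),\qquad \sigma^2D(\lambda')>j\,r(\lambda^*). \tag{5.3}$$

The set $U_j$ is open, since $B(\lambda')$ is continuous in $g$ and $\min r$ is upper semicontinuous.

To show that it is dense, take $g=g_0+u$ with $g_0\in\mathcal D$. Let $\mathbf u=(u(t_1),\dots,u(t_n))'$ and $H=E\|\mathbf u\|^2\asymp\tau^2\sqrt K$. By (5.2),

$$\|\mathbf u\|^2=\sigma^2\sum_lq_l\zeta_l^2=H(1+o_P(1)).$$

Choose $\lambda'$ with $\sigma^2D(\lambda')=2jH$. For large $\tau$, (3.4) gives $\lambda'\le\rho_n$. The covariance matrix of $\mathbf u$ has norm $\sigma^2\max q_l$, so

$$E\|A(\lambda')\mathbf u\|^2\le\sigma^2D(\lambda')\max_lq_l=o(H).$$

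For the function $g_0$, Lemma 2(iv) bounds both $B(\lambda')$ and $r(\rho_n)$ by $C_{g_0}H/\tau^2$. For $g$, the triangle inequality therefore gives

$$\sqrt{B(\lambda')}\ge\sqrt H\,(1-C_{g_0}/\tau-o_P(1)),\qquad \sqrt{r(\lambda^*)}\le\sqrt{r(\rho_n)}\le\sqrt H\,(1+C_{g_0}/\tau+o_P(1)).$$

Choose $\tau$ large, then $\eta$ small, and then $n$ large. With positive probability (5.3) holds and, by (5.2), $\|u\|_{W_2^m}$ is as small as we please. So $U_j$ is dense.

By Baire's theorem there is a $g\in\bigcap_jU_j$. It is not in $\pi_{m-1}$, since $B(\lambda')>0$. Let $n_j$ be the sample size in (5.3). Considering $\lambda\le\lambda'$ and $\lambda>\lambda'$ separately, we find that for every $\lambda$,

$$\frac{r(\lambda)}{r(\lambda^*)}\ge\min\Big\{j,\ \Big(1-\frac1j\Big)\Big(1+\frac1{\beta(\lambda)}\Big)\Big\}.$$

At $\lambda=\lambda^*$ this gives $\beta(\lambda^*)\ge j-1$. Since $\lambda^*\in\Lambda_n$, (3.4) completes (a). At $\lambda=\tilde\lambda$, (4.3) gives $\beta(\tilde\lambda)\le\kappa+o_P(1)$, and (4.2) then gives (b). ∎

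*Proof of Theorem 4.* Now let

$$U_j=\{g\in X^s:P_g(\Gamma_n<1/j)>p-1/j\text{ for some }n\ge j\}.$$

For fixed $y$, the indicator of $\{\Gamma_n<1/j\}$ is lower semicontinuous in $g$, because the intervals are closed. The density of $y$ is continuous in $g$. By Fatou's lemma, $U_j$ is open. Since $X^s\cap\pi_{m-1}$ is nowhere dense, it suffices to show that $U_j$ is dense.

Fix $g_0\in\mathcal D\setminus\{0\}$, its constant $L$, and $0<\epsilon<\frac14\min(p,1/j)$. Put $G_n=\{W_n\le L\rho_n\}$. Let $\bar P$ be the joint law of $(\zeta,y)$ when $g=g_0+u$.

Given $y$, the variable $\zeta_l$ is normal with variance $(1+q_l)^{-1}\ge\frac12$. Apply (2.1) to slightly smaller cubes concentric with those of the partition. This yields an $x>0$, independent of $\tau$ and $\eta$, such that for large $n$ we have $\sum_l\psi_l(t_i)\ge x$ at all but a fraction $\epsilon/(2j)$ of the design points. At each such point the conditional density of $g(t_i)$ given $y$ is at most $1/(\tau\rho_nx)$. On $G_n$, therefore,

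$$\bar E(\Gamma_n\mid y)\le\frac{\epsilon}{2j}+\frac L{\tau x}.$$

Choose $\tau$ so that the right side is at most $\epsilon/j$. By Markov's inequality,

$$\bar P(G_n,\ \Gamma_n\ge1/j)\le\epsilon. \tag{5.4}$$

Under $\bar P$, the law of $y$ differs from $P_{g_0}$ only in that its variances in $N^d$ orthogonal directions are multiplied by $1+q_l$. Its likelihood ratio $\mathcal L$ thus satisfies

$$E_{g_0}\mathcal L^2=\prod_l(1-q_l^2)^{-1/2}\le\exp(C\tau^4\eta^{-d}). \tag{5.5}$$

In case (a), use (5.2) to choose $\eta$ so small that $\bar P(\|u\|_{W_2^m}>\epsilon)\le\epsilon$. By (5.1) and (5.5),

$$\bar P(G_n^c)\le\{P_{g_0}(G_n^c)\,E_{g_0}\mathcal L^2\}^{1/2}\to0$$

along a subsequence.

In case (b), choose $\eta$ so large that

$$|\bar P(G_n)-P_{g_0}(G_n)|\le(E_{g_0}\mathcal L^2-1)^{1/2}\le\epsilon,$$

and recall that $\|u\|_{W_2^s}\to0$ in probability.

In both cases there are infinitely many $n$ with $\bar P(G_n)\ge p-2\epsilon$ and $\bar P(\|u\|_{W_2^s}>\epsilon)\le\epsilon$. For these $n$, (5.4) gives

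$$\bar P\big(\Gamma_n<1/j,\ \|u\|_{W_2^s}\le\epsilon\big)\ge p-4\epsilon .$$

Some realization of $u$ therefore has $\|u\|_{W_2^s}\le\epsilon$ and $g_0+u\in U_j$. Hence $U_j$ is dense. ∎
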